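# The Iteration Complexity of Newton Value Iteration for Every Smoothing of the Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Value Iteration (NVI) replaces the maximum in the Bellman operator by log-sum-exp and applies Newton's method. Every convex regularizer gives another smoothing, and existing global guarantees treat them all alike: the error halves in $O(H)$ iterations, where $H=1/(1-\gamma)$, just as for value iteration. We determine the worst-case count for every convex smoothing. It lies between $\Omega(K/\log K)$ and $6K$ for an explicit quantity $K$, which we call the decision depth.

As a consequence, the count is bounded independently of the horizon if and only if the regularizer is a positive multiple of negative Shannon entropy plus a convex function. For Gaussian smoothing, $K$ grows as $\sqrt{\log H}$. For Tsallis regularization of order $\alpha>1$, it grows as $H^{1-1/\alpha}$. Among smoothings with a given approximation error, log-sum-exp minimizes $K$ up to a factor of 16. Finally, smoothed problems can simulate arbitrary planning problems with $\Omega(K/\log K)$ successive exact decisions, so $K$ describes the problem as well as the algorithm.

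## Introduction

Planning in a discounted Markov Decision Process (MDP) amounts to solving the Bellman equation (Puterman 2014). Value Iteration (VI) may need on the order of $H=1/(1-\gamma)$ iterations to halve its error, and second-order methods aim to avoid this cost. Kamanchi, Diddigi, and Bhatnagar (2021) smooth the maximum with log-sum-exp and apply Newton's method to the Q-values. Liu et al. (2024) do the same with state values, obtaining NVI, and then reduce the cost of a step by sketching.

The number of steps is less well understood. The quadratic rate of Liu et al. (2024) has a constant proportional to $H$, so it becomes informative only when the error is $O(1/H)$. Before that point, the available guarantee is the rate of VI. Newton systems of this kind can be solved in almost linear time (Ahmadinejad et al. 2019), so the number of steps decides whether second-order information pays off on large problems.

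It is also unclear whether log-sum-exp matters. Sparse planning uses Tsallis regularizers (Lee, Choi, and Oh 2018), and dynamic discrete choice smooths the maximum with random shocks (Rust 1987). The general theory of regularized MDPs gives all of these the same global rate (Geist, Scherrer, and Pietquin 2019).

We answer both questions through one quantity. We measure how much more curved a smoothing is than log-sum-exp at a given temperature, and compare this excess with the error that discounting removes in one step. For an error of size $E$, this defines an integer $K=K(E,H)\le\lceil H\rceil$, the *decision depth*. Table 1 gives its value for common smoothings.

| Smoothing | Decision depth $K(E,H)$ |
|---|---|
| None (policy iteration) | $\lceil H\rceil$ |
| Log-sum-exp | $\Theta(\min\{H,\,1+\beta E\})$ |
| Gaussian perturbation | $\Theta(\beta E\sqrt{\log H})$ as $H\to\infty$ |
| Tsallis, order $\alpha>1$, $A\ge3$ | $\Theta_\alpha(\min\{H,\,1+(\beta E)^{1/\alpha}(AH)^{1-1/\alpha}\})$ |
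| Any regularizer $\mu$-strongly convex in $\ell_1$ | at most $\lceil\sqrt{EH/(8\mu)}\,\rceil$ |

*Table 1: Decision depths with $A$ actions and inverse temperature $\beta$. Sparsemax is the case $\alpha=2$.*

The main results are the following.

- **The iteration count.** For every smoothing, NVI halves an error of size $E$ within $6K$ iterations (Theorem 1). It needs $\Omega(K/\log K)$ iterations on some deterministic MDP (Theorem 3). With continuation in the discount factor, $E$ can be replaced by the span of the solution (Theorem 2).
- **The meaning of $K$.** Every unsmoothed planning problem with $cK/\log K$ stages embeds in a smoothed MDP of horizon $H$, for an absolute constant $c>0$ (Theorem 4).
- **The role of entropy.** The count is horizon-free exactly when the regularizer is strongly convex relative to negative Shannon entropy (Theorem 5). At equal approximation error, log-sum-exp has the smallest decision depth up to an absolute constant (Theorem 6).

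The gain over VI appears when value differences are small compared with the horizon, as in goal-reaching problems and problems with bounded bias span.

## Related Work

The view of policy iteration as Newton's method is classical (Puterman and Brumelle 1979). Geist, Scherrer, and Pietquin (2019) extend its linear rate $\gamma$ to regularized MDPs. Local quadratic convergence is proved for entropy by Cen et al. (2022) and Liu, Li, and Wei (2024), and for strongly convex regularizers by Li et al. (2023). These works and Liu et al. (2024) are the closest to ours. Their global iteration bounds grow at least linearly in $H$.

Lower bounds are known for first-order methods (Goyal and Grand-Clément 2023) and for unsmoothed policy iteration (Fearnley 2010; Zhong and Ye 2026). Labbi et al. (2026) compare regularizers for policy gradient methods, and Pitis (2026) characterizes entropy regularization axiomatically. We know of no earlier bound on Newton's method that is nearly tight for each individual regularizer.

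Several of our tools have precedents. Bounding the Hessian of a smoothed maximum by its gradient is the differential consistency of Abernethy, Lee, and Tewari (2015). Relative strong convexity is studied by Lu, Freund, and Nesterov (2018). Absorbing variances by squaring a value function underlies total-variance arguments (Azar, Munos, and Kappen 2013) and the analysis of quadratic backward equations (Tevzadze 2008). Our continuation follows the shift-halving scheme of Ahmadinejad et al. (2019). The sign argument in Theorem 6 is the standard obstruction to smoothing the max-norm; see Epasto et al. (2020) for related optimality properties of softmax.

## Preliminaries

An MDP has a finite state space, $A\ge2$ actions, real rewards $r_{sa}$, transition vectors $P_{sa}$ and a discount factor $\gamma\in[0,1)$. Its horizon is $H=1/(1-\gamma)$. For a value vector $v$, let $Q_s(v)\in\mathbb R^A$ have entries $r_{sa}+\gamma P_{sa}^\top v$.

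**Smoothings of the Maximum.** Let $\Delta$ be the simplex in $\mathbb R^A$. A *regularizer* is a proper, lower semicontinuous, convex function $\Omega:\Delta\to\mathbb R\cup\{\infty\}$. Its *smoothing* is
$$\Phi(q)=\max_{\pi\in\Delta}\{\langle\pi,q\rangle-\Omega(\pi)\},$$
and the set of maximizers is $\partial\Phi(q)$. By conjugate duality, smoothings are exactly the convex nondecreasing functions with $\Phi(q+c)=\Phi(q)+c$ for scalars $c$. We do not assume differentiability or symmetry. Write $\Omega_0(\pi)=\sum_a\pi_a\log\pi_a$. The choice $\Omega=\Omega_0/\beta$ gives log-sum-exp, and $\Omega=0$ gives the maximum.

The smoothed Bellman operator is
$$T(v)_s=\Phi(Q_s(v)).$$
It is monotone and is a $\gamma$-contraction in the max-norm. We denote its fixed point by $v^*$. A *subsolution* satisfies $v\le T(v)$, and hence $v\le v^*$. A *supersolution* satisfies the reverse inequalities. The vector $v^*$ dominates the discounted return of every stationary policy when the one-step reward is $\langle\pi_s,r_s\rangle-\Omega(\pi_s)$.

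**Notation.** Inequalities, squares, exponentials and additions of scalars act entrywise. We write $\operatorname{sp}(u)=\max u-\min u$ and $\operatorname{Var}_\pi(u)=\langle\pi,u^2\rangle-\langle\pi,u\rangle^2$. Logarithms are natural unless a base is shown.

## Newton Value Iteration with a General Smoothing

### The Decision Depth

For $w>0$, define the *excess curvature*
$$\eta(w)=\sup\Big\{\Phi(q+u)-\Phi(q)-\langle\pi,u\rangle-\frac{\operatorname{Var}_\pi(u)}{w}\Big\},\tag{1}$$
where the supremum is over $q\in\mathbb R^A$, $\pi\in\partial\Phi(q)$ and $\operatorname{sp}(u)\le w$. The variance term is the second-order term of log-sum-exp at temperature $w/2$. Adding a constant to $u$ does not change the expression, so we may assume $\langle\pi,u\rangle=0$ when convenient.

**Definition 1.** For $E>0$, the decision depth $K(E,H)$ is the least positive integer $K$ such that
$$\eta(E/K)\le E/H.$$

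**Lemma 1.** *We have $0\le\eta(w)\le w$ and $\eta(\lambda w)\ge\lambda\eta(w)$ for $\lambda\ge1$. Consequently, $K(E,H)\le\lceil H\rceil$, the depth is nondecreasing in both arguments, and $K(jE,H)\le jK(E,H)$ for positive integers $j$.*

*Proof.* The first bounds follow from the choice $u=0$ and from $\Phi(q+u)-\Phi(q)\le\max u$. Now replace $(u,w)$ by $(\lambda u,\lambda w)$ in (1). The variance term is multiplied by $\lambda$. By convexity, the rest is multiplied by at least $\lambda$. The statements about $K$ follow from these facts and Definition 1. ∎

### The NVI Algorithm

At the current vector $v$, choose $\pi_s\in\partial\Phi(Q_s(v))$ for each state. Let $J$ be the matrix with rows $\gamma\sum_a\pi_{sa}P_{sa}^\top$. The NVI step is
$$v^+=v+(I-J)^{-1}(T(v)-v).\tag{2}$$
For log-sum-exp, this is the iteration of Liu et al. (2024). In general, it is regularized policy iteration.

The vector $v^+$ is the fixed point of the tangent map
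$$L(f)=T(v)+J(f-v).$$
Convexity gives $L\le T$, so $v^+$ is always a subsolution. Also $(I-J)^{-1}\ge0$, so $v\le v^+\le v^*$ whenever $v$ is a subsolution.

**Definition 2.** Let $N(E,H)$ be the least $t$ with the following property. On every MDP of horizon $H$, every run of NVI from a subsolution $v_0$ with $\|v^*-v_0\|_\infty\le E$ satisfies $\|v^*-v_t\|_\infty\le E/2$.

### Convergence Analysis

The next lemma examines only the top layer of the error. Within that layer, discounting pays for the excess curvature, and squaring absorbs the variance.

**Lemma 2.** *Let $v$ be a subsolution with $\|v^*-v\|_\infty\le E'$. If $\eta(w)\le(E'-w/2)/H$, then*
$$\|v^*-v^+\|_\infty\le E'-w/4.$$

*Proof.* Set
$$e=v^*-v,\qquad d=T(v)-v\ge0,\qquad c=E'-w/2,\qquad x=(e-c)_+.$$
The entries of $x$ lie in $[0,w/2]$. Fix a state $s$ and put
$$q=Q_s(v),\qquad u_a=\gamma P_{sa}^\top x,\qquad m=\langle\pi_s,u\rangle,\qquad \sigma^2=\operatorname{Var}_{\pi_s}(u).$$
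Since $e\le x+c$, monotonicity and (1) give
$$v_s^*\le\Phi(q+u)+\gamma c\le T(v)_s+m+\sigma^2/w+\eta(w)+\gamma c.$$
By assumption $\eta(w)\le(1-\gamma)c$, so $e_s-c\le d_s+m+\sigma^2/w$. The right side is nonnegative, and therefore
$$x_s-m\le d_s+\sigma^2/w.$$
Multiply by $x_s+m\in[0,w]$ and apply Jensen's inequality:
$$x_s^2\le wd_s+m^2+\sigma^2=wd_s+\langle\pi_s,u^2\rangle\le wd_s+(Jx^2)_s.$$
Thus $(I-J)x^2\le wd$, and (2) gives $v^+-v\ge x^2/w$. It follows that
$$0\le v^*-v^+\le c+x-x^2/w\le c+w/4=E'-w/4.\qquad∎$$

**Theorem 1** (Upper bound)**.** *For every smoothing, $N(E,H)\le6K(E,H)$. Hence NVI reduces the error of a subsolution from $E$ to $\epsilon<E$ within $6K(E,H)\lceil\log_2(E/\epsilon)\rceil$ iterations.*

*Proof.* Let $K=K(E,H)$ and $w=E/(3K)$. For every $E'\in[E/2,E]$, Lemma 1 gives
$$\eta(w)\le\frac{E}{3H}\le\frac{E'-w/2}{H}.$$
By Lemma 2, each iteration lowers the error bound by $E/(12K)$ until it reaches $E/2$. The second statement follows because $K(E,H)$ is nondecreasing in $E$. ∎

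Values may be large even when their differences are small. Algorithm 1 handles this case by doubling the horizon. It takes any upper bound $\bar K$ on the relevant decision depth.

> **Algorithm 1: NVI with Horizon Doubling**
>
> **Input:** an MDP of horizon $H$, a smoothing $\Phi$, an integer $\bar K$
>
> 1. Set $H_0=1$ and $v_s=\Phi(r_s)$ for every state $s$.
> 2. For $j=1,\dots,\lceil\log_2H\rceil$:
>    - Set $H_j=\min\{2^j,H\}$ and add $(H_j/H_{j-1}-1)\min v$ to $v$.
>    - Apply $36\bar K$ NVI steps with discount factor $1-1/H_j$.
> 3. Return $v$.

**Theorem 2** (Span bound)**.** *Suppose $\operatorname{sp}(v^*)\le B$ and $\bar K\ge K(B,H)$. Algorithm 1 returns a subsolution within $B$ of $v^*$. Continuing with NVI reaches accuracy $\epsilon\le B$ after $O(\bar K\log(2HB/\epsilon))$ steps in total.*

*Proof.* Let $T',T''$ be the operators for horizons $H',H''$, with discount factors $\gamma',\gamma''$. Put
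$$\lambda=H''/H'-1=\frac{\gamma''-\gamma'}{1-\gamma''}.$$
For $c=\min(\lambda v)$, we have $\gamma''(v+c)\ge\gamma'v+c$. Hence $v+\min(\lambda v)$ is a subsolution of $T''$ whenever $v$ is one of $T'$. The same holds for supersolutions, with $\max(\lambda v)$.

Let $v^{(j)}$ be the solution at horizon $H_j$. Take $H'=H$ and $H''=H_j$, so that $|\lambda|\le1$. The observation gives $\operatorname{sp}(v^{(j)}-v^*)\le B$, and hence $\operatorname{sp}(v^{(j)})\le2B$.

The algorithm starts at $v^{(0)}$. Suppose that $v$ is a subsolution at horizon $H_{j-1}$ with error at most $B$. The next shift has $0\le\lambda\le1$. It produces a subsolution at horizon $H_j$ with error at most
$$\|v^{(j-1)}-v\|_\infty+\lambda(\max v^{(j-1)}-\min v)\le4B.$$
By Theorem 1 and Lemma 1, $24\bar K+12\bar K$ steps restore the error bound $B$. Induction and a final application of Theorem 1 finish the proof. ∎

## Lower Bounds for Every Smoothing

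Throughout this section, assume $K=K(E,H)\ge2$ and set
$$h=E/H,\qquad W=90E/K.$$
All that we know about $\Phi$ is that its excess curvature is large somewhere. We first turn this fact into a walk on a line that the agent can steer cheaply.

### A Controlled Walk

**Lemma 3.** *We have $h<W/45$. Moreover, there are $r\in\mathbb R^A$ and $\xi\in(h\mathbb Z)^A$ with $\|\xi\|_\infty\le W$ such that $\varphi(y):=\Phi(r+y)$ satisfies*
$$\varphi(0)=0,\qquad\varphi(\xi)\ge h,\qquad\varphi\Big(\frac W2\big(e^{(\xi+h)/W}-1\big)\Big)\le0.\tag{3}$$

Think of action $a$ as earning $r_a$ and moving the position by $\xi_a$. The second condition makes a value function of slope one a subsolution. The third makes a small exponential value function a supersolution.

*Proof.* Let $w=6E/K=W/15$. Minimality of $K$ gives $\eta(E/(K-1))>h$. Since $w\ge3E/(K-1)$, Lemma 1 gives $w\ge\eta(w)>3h$.

Choose $q$, $\pi\in\partial\Phi(q)$ and $u$ with $\operatorname{sp}(u)\le w$, $\langle\pi,u\rangle=0$ and
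$$\Phi(q+u)-\Phi(q)\ge\sigma^2/w+3h,\qquad\sigma^2=\langle\pi,u^2\rangle.$$
Then $|u|\le w$ and $\sigma\le w/2$. Define
$$z=u+\frac{u^2-\sigma^2}{2w},\qquad\rho=\Phi(q-z)-\Phi(q).$$
We have $\langle\pi,z\rangle=0$ and $z\ge-w$, so $0\le\rho\le w$. Now set
$$r=q-z-\Phi(q-z),\qquad y=z+\rho+u-\sigma^2/w.$$
Substitution gives
$$\varphi(0)=0,\qquad\varphi(z+\rho)=0,\qquad\varphi(y)\ge3h.$$

Next, put
$$g=2(z+\rho)-y=\frac{u^2+\sigma^2}{2w}+\rho.$$
Since $y=2u+u^2/(2w)-3\sigma^2/(2w)+\rho$, we have
$$|y|\le\tfrac52|u|+\tfrac34\sigma+\rho\le4w.$$
The Cauchy–Schwarz inequality, applied in each coordinate, gives
$$y^2\le\big(\tfrac{25}2w+\tfrac98w+\rho\big)g\le Wg.$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$\frac W2(e^{y/W}-1)\le\frac12\Big(y+\frac{y^2}W\Big)\le z+\rho.$$
Finally, choose $\xi\in(h\mathbb Z)^A$ with $y-2h<\xi\le y-h$. Then $|\xi|\le4w+2h\le W$, and (3) follows from monotonicity of $\varphi$. ∎

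### Convergence Analysis

The lower bound applies to a wider class than NVI. Call a sequence *monotone* if
$$v_t\le v_{t+1}\le L_t(v_{t+1}),$$
where $L_t$ is a tangent map at $v_t$. Then $v_{t+1}$ is a subsolution and $v_{t+1}\le v_t^+$.

Started from a subsolution, NVI, damped NVI, VI and modified policy iteration all produce monotone sequences. So does a Newton step restricted to any set of coordinates, with the other values held fixed.

**Theorem 3** (Lower bound)**.** *Let $K\ge720$. There is a deterministic MDP of horizon $H$ with at most $2H$ states, with $T(0)\ge0$ and $0\le v^*\le E$, on which every monotone sequence from $v_0=0$ satisfies*
$$\|v^*-v_t\|_\infty>E/2\qquad\text{for all }t\le\frac{K}{720\log K}.$$
*Consequently, for every smoothing and all $E$ and $H$,*
$$\frac{K(E,H)}{720\log(3K(E,H))}\le N(E,H)\le6K(E,H).\tag{4}$$

*Proof.* Here $W\le E/8$. The states are the points $x\in h\mathbb Z\cap[-W,E]$, of which there are at most $9H/8+1\le2H$.

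If $0\le x\le E-W$, action $a$ earns $r_a$ and leads to $x+\xi_a$. Every other state is absorbing, with rewards $r_a+(1-\gamma)b(x)$. We take $b(x)=0$ for $x<0$ and $b(x)=E$ for $x>E-W$. Thus
$$T(v)(x)=\begin{cases}\varphi(\gamma v(x+\xi)),&0\le x\le E-W,\\ \gamma v(x)+(1-\gamma)b(x),&\text{otherwise,}\end{cases}$$
where $v(x+\xi)$ has entries $v(x+\xi_a)$.

*The solution is large.* The constant $0$ is a subsolution and the constant $E$ is a supersolution. The function $x\mapsto x$ is also a subsolution. At absorbing states this follows from $b(x)\ge x$. At other states $x+\xi\le E$, so (3) gives
$$\varphi(\gamma(x+\xi))\ge\varphi(x+\xi-h)\ge x.$$
Therefore $v^*(x)\ge x$.

*The iterates advance slowly.* For $c\le E-W$, let
$$\psi_c(x)=\tfrac W2e^{(x-c)/W}.$$
We claim that $T(\psi_c)(x)\le\psi_c(x)$ for $x\le c$. This is clear for $x<0$. Otherwise, put $\theta=e^{(x-c)/W}\le1$. Monotonicity, convexity and (3) give
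$$T(\psi_c)(x)\le\psi_c(x)+\varphi\big(\theta\tfrac W2(e^{\xi/W}-1)\big)\le\psi_c(x).$$

Suppose that $v$ is a subsolution with $0\le v\le\psi_c/2$, and let $L$ be a tangent map at $v$. Set
$$\Lambda=4E/W\ge1,\qquad f=v+\Lambda(\psi_c-v).$$
The map $L$ is affine, $L\le T$, and $L(v)\ge v$. Hence, on $\{x\le c\}$,
$$L(f)=\Lambda L(\psi_c)-(\Lambda-1)L(v)\le f.$$
On this set we therefore have $v^+-f\le J(v^+-f)$. On $\{x>c\}$ we have $f\ge\Lambda W/4=E\ge v^+$.

Since $J$ is nonnegative with row sums $\gamma<1$, the maximum of $v^+-f$ cannot be positive. Using $2\Lambda\le K$, we conclude that
$$v^+\le f\le\Lambda\psi_c\le\tfrac12\psi_{c-W\log K}.$$

By induction, $v_t\le\psi_{c_t}/2$ with $c_t=E-W-tW\log K$. For $t\le K/(720\log K)$, we have $c_t\ge3E/4$. At the grid point in $(3E/4-h,\,3E/4]$, the error is then at least
$$3E/4-h-W/4>E/2.$$
This proves the first assertion and, with Theorem 1, proves (4) for $K\ge720$. For smaller $K$, use $N(E,H)\ge1$. ∎

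### Embedding Exact Decisions

The same walk shows that the decision depth has a meaning independent of Newton's method.

A *decision graph* is a finite directed acyclic graph with three kinds of nodes. Leaves carry payoffs in $[0,E]$. Chance nodes carry distributions over their successors. Choice nodes have two successors. The value $V$ is computed backwards, by averaging at chance nodes and taking the exact maximum at choice nodes. The depth is the length of a longest path.

**Theorem 4** (Embedding)**.** *Every decision graph with $n$ nodes and depth $D$ can be converted into a $\Phi$-smoothed MDP of horizon $H$ with $O(nH\log^2K)$ states and $0\le v^*\le E$. Each node $i$ corresponds to a state satisfying*
$$V_i-CE\,\frac{D\log K}{K}\le v_i^*\le V_i,$$
*where $C$ is an absolute constant.*

*Proof.* Every state has the reward vector $r$ of Lemma 3. A leaf with payoff $b$ becomes an absorbing state with additional reward $(1-\gamma)b$. At a chance node, all actions use the distribution of that node.

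A *coin* is a walk on $h\mathbb Z$, started at $0$, in which action $a$ adds $\xi_a$ to the position. It shows heads on reaching $x\ge2W$ and tails on reaching $x\le-6W$.

Let $m$ be the least odd integer at least $18\log K$. At a choice node, toss $m$ coins in succession. Move to the first successor if the majority shows heads, and to the second otherwise. A state records the node, the numbers of completed coins and of heads, and the current position. This gives the stated size.

The constant $0$ is a subsolution. The function that equals $V_i$ on all states of node $i$ is a supersolution, because $\varphi(0)=0$. This proves the upper bounds.

For the lower bound, write $R(\pi)=\langle\pi,r\rangle-\Omega(\pi)\le0$. A payoff $b$ reached after $t$ steps is worth $\gamma^tb\ge b-th$. The return of a policy is therefore at least its expected payoff minus a charge of $h+|R(\pi)|$ for each step before a leaf, provided that $R=0$ at the leaves. We use two action distributions.

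- Let $\pi^0\in\partial\varphi(0)$, so that $R(\pi^0)=0$. By (3), $\langle\pi^0,e^{(\xi+h)/W}\rangle\le1$. Thus $e^{x/W}$ is a supermartingale, and heads has probability at most $e^{-2}<1/3$. By Jensen's inequality, the drift is at most $-h$. The exit position is at least $-7W$, so Wald's identity bounds the expected charge of a coin by $7W$.
- Let $\pi^1\in\partial\varphi(\xi)$. The drift is $\varphi(\xi)-R(\pi^1)\ge h+|R(\pi^1)|$. The exit position is at most $3W$, so the expected charge is at most $3W$. The probability $p$ of heads satisfies $0\le3Wp-6W(1-p)$, so $p\ge2/3$.

Use $\pi^1$ throughout a choice node whose first successor has the larger value, and use $\pi^0$ everywhere else. By Hoeffding's inequality, a majority selects the wrong successor with probability at most $e^{-m/18}\le1/K$.

Each choice node therefore loses at most $E/K+7mW$ in expectation, and each chance node loses at most $h$. Both quantities are $O(E\log K/K)$. A trajectory meets at most $D$ such nodes. ∎

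**Remark 1.** Every language in P has a public-coin interactive proof with a polynomial-time, logarithmic-space verifier (Goldwasser, Kalai, and Rothblum 2015). The verifier's configurations form a decision graph, so approximating such graphs to a small constant fraction of $E$ is P-hard. Whenever $K$ grows like a power of $H$, Theorem 4 embeds these graphs with polynomial horizon, fixed temperature and bounded values.

## Comparison of Smoothings

### Horizon-Free Smoothings

**Theorem 5** (Characterization)**.** *Fix $E>0$. The following are equivalent.*

1. $\sup_HN(E,H)<\infty$.
2. *$\eta(w)=0$ for some $w>0$.*
3. *$\Omega-\tau\Omega_0$ is convex for some $\tau>0$.*

*Under condition 3, $K(E,H)\le\lceil E/\tau\rceil$ for every $H$.*

*Proof.* By (4), condition 1 holds exactly when $K(E,H)$ is bounded in $H$. By Definition 1 and Lemma 1, this is equivalent to condition 2.

For $\pi\in\partial\Phi(q)$, conjugate duality and the Gibbs variational formula show that the following two statements are equivalent:
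$$\Phi(q+u)-\Phi(q)\le\tau\log\langle\pi,e^{u/\tau}\rangle\quad\text{for all }u,\tag{5}$$
$$\Omega(\pi')\ge\Omega(\pi)+\langle q,\pi'-\pi\rangle+\tau\operatorname{KL}(\pi'\|\pi)\quad\text{for all }\pi'\in\Delta.\tag{6}$$

*Condition 3 implies condition 2.* The function $F=\Omega-\tau\Omega_0-\langle q,\cdot\rangle$ is convex, and $\pi$ minimizes $F+\tau\Omega_0$. For $\pi'\in\operatorname{dom}\Omega$ and $0<t\le1$, this gives
$$0\le F(\pi')-F(\pi)+\tau\,\frac{\Omega_0(\pi+t(\pi'-\pi))-\Omega_0(\pi)}t.$$
As $t\downarrow0$, the quotient tends to $\Omega_0(\pi')-\Omega_0(\pi)-\operatorname{KL}(\pi'\|\pi)$. We obtain (6), and hence (5).

If $\langle\pi,u\rangle=0$ and $\operatorname{sp}(u)\le\tau$, the right side of (5) is at most $\operatorname{Var}_\pi(u)/\tau$. Thus $\eta(\tau)=0$, which also gives the bound on $K$.

*Condition 2 implies condition 3.* Put $\tau=w/4$. Suppose $\langle\pi,u\rangle=0$ and $\operatorname{sp}(u)\le\tau$, and let $\sigma^2=\operatorname{Var}_\pi(u)$. Since $e^t\ge1+t+t^2/3$ for $|t|\le1$,
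$$\tau\log\langle\pi,e^{u/\tau}\rangle\ge\tau\log\Big(1+\frac{\sigma^2}{3\tau^2}\Big)\ge\frac{\sigma^2}{w}\ge\Phi(q+u)-\Phi(q).$$
So (5) holds whenever $\operatorname{sp}(u)\le\tau$.

On the positive orthant, define $G(z)=\exp(\Phi(\tau\log z)/\tau)$. With $q=\tau\log z$, the local inequality reads
$$G(z')\le G(z)\sum_a\pi_az'_a/z_a\qquad\text{for }z'\text{ near }z.$$
Thus the continuous function $G$ has a touching local affine majorant at every point.

Such a function is concave. Otherwise, on some segment, $G$ minus its chord would have a negative minimum. At the leftmost minimizer, the local majorant of this difference would have to be constant. This would force further minimizers to its left, a contradiction.

A touching local majorant of a concave function is global. Hence (5) holds for all $u$, and (6) follows.

Every $\pi$ in the relative interior of $\operatorname{dom}\Omega$ belongs to some $\partial\Phi(q)$. At such a point, (6) gives a supporting affine minorant of $\Omega-\tau\Omega_0$. This function is therefore convex on the relative interior. Convexity extends to the whole domain by continuity along segments from a relative interior point (Rockafellar 1970, Theorem 7.5). ∎

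Condition 3 holds for entropy, for the log barrier and for Tsallis regularizers of order below one. It fails for sparsemax, although that regularizer is strongly convex.

### Optimality of Log-Sum-Exp

A smoothing can lower its decision depth by approximating the maximum less accurately. To compare smoothings fairly, define the approximation error
$$b(\Phi)=\sup_q\,(\Phi(q)-\max q)-\inf_q\,(\Phi(q)-\max q).$$
For log-sum-exp, it equals $(\log A)/\beta$.

**Theorem 6** (Optimality)**.** *If $0<b=b(\Phi)<\infty$, then*
$$K(E,H)\ge\frac18\min\Big\{H,\frac{E\lfloor\log_2A\rfloor}{b}\Big\}.$$
*For all $E$ and $H$, log-sum-exp with the same approximation error has decision depth at most $16K(E,H)$.*

*Proof.* Let $k=\lfloor\log_2A\rfloor$, and label $2^k$ actions by the vectors $a\in\{-1,1\}^k$. Put $u^{(i)}_a=wa_i/2$ on these actions and $u^{(i)}_a=0$ on the others.

Starting at $q_0=0$, let $q_i=q_{i-1}\pm u^{(i)}$. Choose the sign so that the increment has nonpositive mean under some element of $\partial\Phi(q_{i-1})$. By (1), each increment raises $\Phi$ by at most $w/4+\eta(w)$. One action agrees with all the signs, so $\max q_k=kw/2$. Hence
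$$kw/2-b\le\Phi(q_k)-\Phi(0)\le k(w/4+\eta(w)).$$
Taking $w=E/K$ gives $E/(4K)\le E/H+b/k$, which proves the first claim.

By Theorem 5 and Lemma 1, log-sum-exp with $\beta=(\log A)/b$ has depth at most $\lceil\min\{H,E(\log A)/b\}\rceil$. Since $\log A\le2k$, this is at most $16K$. ∎

### Smoothing Instances

**Theorem 7.** *The bounds in Table 1 hold. For Tsallis regularization with $\alpha>1$ and $A\ge3$, we also have $N(E,H)=\Theta_\alpha(K(E,H))$.*

*Proof.* In the upper bounds, we take $\langle\pi,u\rangle=0$ and $\operatorname{sp}(u)\le w$.

**Maximum and log-sum-exp.** For the maximum, take $q=0$, $\pi=e_1$ and $u=we_2$ in (1). This gives $\eta(w)=w$. The log-sum-exp bounds follow from Lemma 1 and Theorems 5 and 6.

**Strongly convex regularizers.** Strong convexity gives
$$\Phi(q+u)-\Phi(q)\le\max_{\pi'}\Big\{\frac w2\|\pi'-\pi\|_1-\frac\mu2\|\pi'-\pi\|_1^2\Big\}\le\frac{w^2}{8\mu}.$$
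Thus $\eta(w)\le w^2/(8\mu)$, which gives the stated depth.

**Gaussian perturbation.** Here $\Phi(q)=\mathbb E\max_a(q_a+Z_a/\beta)$, with independent standard normal $Z_a$. Let $p_a(t)=\partial_a\Phi(q+te_a)$.

When all coordinates move in the same direction, the change in a maximum is at most the sum of the changes caused by the individual moves. Splitting $u$ into its positive and negative parts and using convexity therefore gives
$$\Phi(q+u)-\Phi(q)\le\frac12\sum_a\int_0^{2u_a}(p_a(t)-\pi_a)\,dt.\tag{7}$$

Let $\bar F$ be the normal tail function. The normal density at $x$ lies between $x\bar F(x)$ and $(1+x_+)\bar F(x)$. Put $\delta=1/(AH)$ and $\ell=\sqrt{2\log(AH)}$. The density is then at most $(1+\ell)(\bar F(x)+\delta)$ everywhere. Conditioning on the other perturbations yields
$$0\le p_a'(t)\le\beta(1+\ell)(p_a(t)+\delta).$$
Take $w=1/(2\beta(1+\ell))$. Integration gives $|p_a(t)-\pi_a|\le(\pi_a+\delta)|t|/w$ for $|t|\le2w$. By (7), $\eta(w)\le A\delta w=w/H$. Hence
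$$K(E,H)\le\big\lceil2\beta E\big(1+\sqrt{2\log(AH)}\big)\big\rceil.$$

For the lower bound, send all but two scores to $-\infty$. Choose the remaining two so that $p_1(t)=\bar F(x-\beta t/\sqrt2)$ with $\bar F(x)=H^{-1/2}$. Then $x\sim\sqrt{\log H}$.

Let $w=4\sqrt2/(\beta x)$. The lower bound on the density gives $p_1(w/2)/p_1(0)\ge e^{2-4/x^2}\ge6$ for large $H$. Taking $u=we_1$ in (1), we obtain
$$\eta(w)\ge\tfrac w2p_1(w/2)-2wp_1(0)\ge wH^{-1/2}>E/H$$
for large $H$. Thus $K>E/w=\Omega(\beta E\sqrt{\log H})$.

**Tsallis regularization.** Here $\Omega(\pi)=\sum_a\pi_a^\alpha/(\beta\alpha(\alpha-1))$. The constants below depend only on $\alpha$. Put $\theta=(\beta w)^{1/(\alpha-1)}$. We show that
$$\eta(w)=\Theta(w\min\{1,A\theta\}).\tag{8}$$
By Lemma 1, this gives the depth in Table 1.

Optimality of $\pi$ gives $\langle q-\nabla\Omega(\pi),\pi'-\pi\rangle\le0$ for $\pi'\in\Delta$. Use this inequality in the definition of $\Phi(q+u)$, and then maximize over each coordinate $\pi'_a\ge0$ separately. The result is
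$$\Phi(q+u)-\Phi(q)\le\sum_a\int_0^{u_a}\Big[\big(\pi_a^{\alpha-1}+(\alpha-1)\beta t\big)_+^{1/(\alpha-1)}-\pi_a\Big]dt.$$
If $\pi_a\ge C\theta$ for a sufficiently large $C$, the integrand has absolute value at most $2\pi_a|t|/w$. The term is then at most $\pi_au_a^2/w$. Every other term is $O(w\theta)$. Together with $\eta(w)\le w$, this proves the upper bound in (8).

For the lower bound, let
$$k=\lfloor(A-1)/2\rfloor,\qquad p=\min\big\{1/k,\,((\alpha-1)\beta w/2)^{1/(\alpha-1)}\big\}.$$
Let $\pi$ put mass $p$ on each of $k$ actions, no mass on a set $U$ of $k$ other actions, and the remaining mass on one further action. For $q=\nabla\Omega(\pi)$, strict convexity gives $\partial\Phi(q)=\{\pi\}$.

Moving the $k$ masses of size $p$ to $U$ leaves $\Omega$ unchanged. Hence
$$\Phi(q+w\mathbf 1_U)-\Phi(q)\ge kp\Big(w-\frac{p^{\alpha-1}}{(\alpha-1)\beta}\Big)\ge\frac{kpw}2.\tag{9}$$
The vector $w\mathbf 1_U$ has zero mean and zero variance under $\pi$, so (8) follows.

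It remains to show $N=\Omega(K)$, and we may assume that $K$ exceeds a large constant. Take $w=C'E/K$. By (8) and Lemma 1, the right side of (9) is at least $E/H$ when $C'$ is large enough.

Use the states $w\mathbb Z\cap[0,E]$, and make the largest one absorbing with value $E$. At every other state, the rewards are $q-\Phi(q)$. Actions in $U$ move one state to the right, and all other actions stay. As in Theorem 3, the constant $0$ is a subsolution and $x\le v^*(x)\le E$.

If $v_t(x)=v_t(x+w)=0$, the policy at $x$ is $\pi$. It never moves and earns zero regularized reward, so $v_{t+1}(x)=0$. Starting from $v_0=0$, only the top $t$ states can therefore be nonzero after $t$ steps. Halving the error takes $\Omega(E/w)=\Omega(K)$ steps. ∎

## Conclusion

The decision depth determines the worst-case cost of halving the error of NVI for every convex smoothing, up to a logarithmic factor. It separates regularizers that the usual contraction analysis treats alike. It also gives two reasons to use log-sum-exp: convexity relative to entropy is necessary and sufficient for a horizon-free count, and log-sum-exp has optimal depth for its approximation error, up to a constant.

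We removed the logarithmic gap in (4) for Tsallis regularizers, but do not know whether it can always be removed. Theorem 3 concerns a fixed smoothing and monotone updates, so it does not cover changing temperatures or the least-norm sketched step of Liu et al. (2024). Our counts also assume exact Newton steps. Whether the decision depth governs sampled and model-free Newton methods remains open.
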